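\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lin}{\lambda_{\mathrm{lin}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Window of Chaos in Deep Random Neural Networks: Sharp Thresholds for the Lyapunov Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep neural network (DNN) with independent Gaussian layers is a random dynamical system. For the hyperbolic tangent activation, Li gave a sufficient condition for chaos under a mean field assumption. We remove the assumption and obtain a condition that is asymptotically necessary and sufficient. It applies to every Lyapunov exponent of index $k=o(d)$, where $d$ is the width. With weight variance $\sigma^2$ and no bias, the $k$-th exponent becomes positive at $d\sigma^2-1\sim\sqrt{3k/d}$ and becomes negative again at $\sigma\sqrt d\sim(d/k)\log(d/k)/\sqrt{8\pi}$. We also determine the effect of a weak bias, the asymptotic values of the exponents, and the number and sum of the positive ones at both ends of this window. Throughout, the depth tends to infinity before the width does.
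\end{abstract}

\section{Introduction}
The layers of a deep neural network (DNN) act one after another, so depth plays the role of time in a dynamical system. The Lyapunov exponents of this system decide whether small differences between inputs grow or die out. Li \cite{Li} studied them for $\tanh$ networks of width $d$ with independent $N(0,\sigma^2)$ weights. Theorem 4 of \cite{Li} asserts chaos when
\begin{equation}\label{eq:Li}
\bigl(1-4\tanh(\alpha h(\alpha))\bigr)d\sigma^2>1,\qquad \alpha=\sigma\sqrt{2/\pi},
\end{equation}
where $h(\alpha)$ is the positive solution of $z=\tanh(\alpha z)$. This criterion rests on a mean field assumption and is only sufficient. Since $h(\alpha)$ exists only for $\alpha>1$, it can hold only for $1.25<\sigma<1.29$. The simulations in \cite{Li} suggest that chaos occupies a window of variances, but neither end of the window is located there.

At infinite width, mean field theory places the onset of chaos without bias at $d\sigma^2=1$ and predicts no upper end \cite{SCS,MSS,Poole}. For recurrent networks, which reuse one weight matrix, the spectrum at large width has been studied in \cite{EWA,Clark,WangDai}. At finite width, exact results are available for linear networks \cite{Newman}, and there are limit theorems for ReLU and leaky ReLU networks \cite{HaninNica,Kogler}. These use homogeneity, which $\tanh$ lacks. Deep $\tanh$ networks are treated as Markov chains in \cite{Avelin}, by expansion in $1/d$ at finite depth in \cite{Hanin}, and by simulation and finite-size scaling in \cite{Tamai}.

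The closest work is that of Caesar \cite{Caesar}, who derives a formal $1/d$ expansion of the largest exponent and checks it numerically. It predicts that without bias the onset moves by order $d^{-1/2}$, and its small-signal limit gives the case $k=1$ of our formula (\ref{eq:onset}). The description of one tangent vector by the signal size and its alignment with the signal is also used there.

In this paper we locate both ends of the window, with proofs and without any mean field assumption. For the largest exponent and zero bias, the window is
\begin{equation}\label{eq:window1}
1+(1+o(1))\sqrt{\frac3d}\;<\;d\sigma^2\;<\;(1+o(1))\frac{d^2\log^2d}{8\pi}.
\end{equation}
The lower end confirms the prediction of \cite{Caesar}. We obtain the corresponding window for every exponent of index $k=o(d)$. To our knowledge, the upper end and the thresholds for $k\ge2$ have not been determined before.

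Section \ref{sec:model} sets up the model. Section \ref{sec:chaos} states the results on chaos, and Section \ref{sec:entropy} applies them to entropy. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{System Model}\label{sec:model}
We describe the network first and its exponents second.

\subsection{Structure of the Network}
Let $\phi=\tanh$, applied to each coordinate. From a nonzero input $x_0\in[-1,1]^d$, the layers compute
\begin{equation}
h_t=W_tx_{t-1}+b_t,\qquad x_t=\phi(h_t).
\end{equation}
The entries of the $d\times d$ matrices $W_t$ are $N(0,\sigma^2)$, those of $b_t$ are $N(0,\tau)$, and all are independent. The setting of (\ref{eq:Li}) is $\tau=0$. We write
\begin{equation}
g=\sigma\sqrt d,\qquad a=g^2-1,\qquad \rho=\sqrt{2\pi}\,g/d,
\end{equation}
and call $g$ the gain. Logarithms are natural, and $\psi$ is the digamma function.

\subsection{Lyapunov Exponents}
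The Jacobian of the first $n$ layers is $J_n=S_nW_n\cdots S_1W_1$, where $S_t=\mathrm{diag}(\phi'(h_t))$. Let $s_k(J_n)$ be its $k$-th largest singular value, and put
\begin{equation}
\lambda_k=\limsup_{n\to\infty}\frac1n\log s_k(J_n),\qquad \Lambda_k=\lambda_1+\dots+\lambda_k,\qquad\Lambda_0=0.
\end{equation}
The largest exponent of the linear network is $\lin=\E\log|W_1e_1|$. It satisfies
\begin{equation}\label{eq:lin}
2\lin=\log g^2+\psi(d/2)-\log(d/2)=\log g^2-\frac1d+O(d^{-2}),\qquad 2\lin<a-\frac1d .
\end{equation}
The following lemma is proved in Appendix \ref{app:reduction}.

\begin{lemma}\label{lem:exist}
Almost surely $\lambda_1\le\lin$. If $\lin>0$, the chain $(x_t)$ has a unique stationary law $\mu$ on the nonzero states, and $\mu$ has a density. In this case each $\lambda_k$ is almost surely a limit, whose value is deterministic and the same for all $x_0\ne0$.
\end{lemma}

All asymptotic statements below refer to arbitrary sequences with
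\begin{equation}\label{eq:seq}
d\to\infty,\qquad \sigma=\sigma(d)>0,\qquad 0\le\tau=\tau(d)\to0,\qquad 1\le k=k(d)=o(d).
\end{equation}
Because the sequences are arbitrary, the error terms are uniform over any range $k\le K(d)$ with $K(d)=o(d)$.

\section{Lyapunov Spectrum and Chaos}\label{sec:chaos}
We first give the signs of the exponents and then their values.

\subsection{The Window of Chaos}
Let $a_k$ be the positive root of the cubic below, and define $g_k$ by
\begin{equation}
a_k^3=\frac{3k}{d}\,a_k+6\tau,\qquad g_k=\frac1{\sqrt{8\pi}}\,\frac dk\log\frac dk .
\end{equation}
In particular, $a_k=\sqrt{3k/d}$ when $\tau=0$. Our main result is proved in Appendix \ref{app:window}.

\begin{theorem}\label{thm:window}
Let $k$ and $\tau$ be as in (\ref{eq:seq}), and fix $\epsilon\in(0,1)$. For all sufficiently large $d$, the following statements hold for every $\sigma>0$.
\begin{itemize}
\item[(a)] If $g^2\ge1+(1+\epsilon)a_k$ and $g\le(1-\epsilon)g_k$, then $\lambda_k>0$.
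\item[(b)] If $g^2\le1+(1-\epsilon)a_k$ or $g\ge(1+\epsilon)g_k$, then $\lambda_k\le0$. The inequality is strict except possibly at the single value of $\sigma$ where $\lin=0$.
\end{itemize}
If $k$ is fixed, the bounds $(1\mp\epsilon)g_k$ can be replaced by $\hat g_k\mp\epsilon d$, where
\begin{equation}
\hat g_k=\frac d{k\sqrt{8\pi}}\Bigl(\log d+2\log\log d+\psi(k/2)+\log\frac4{\pi k^2}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
For $k=1$ and $\tau=0$, chaos extends from $\sigma\sim d^{-1/2}$ to $\sigma\sim\sqrt{d/(8\pi)}\log d$, whereas (\ref{eq:Li}) covers a bounded interval. One might extend (\ref{eq:Li}) by setting $h(\alpha)=0$ for $\alpha\le1$, where it would read $d\sigma^2>1$. Part (b) shows that this extension is false for $1<d\sigma^2\le1+(1-\epsilon)\sqrt{3/d}$.
\end{remark}

\subsection{Values of the Exponents}
Theorem \ref{thm:window} rests on the following formulas. Parts (i) and (ii) are proved in Appendix \ref{app:bounded}, and parts (iii) and (iv) in Appendix \ref{app:large}.

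\begin{theorem}\label{thm:values}
Assume (\ref{eq:seq}), and let $\xi$ be a standard Gaussian variable.
\begin{itemize}
\item[(i)] If $a\to0$, $ad\to+\infty$ and $\tau=O(a^3)$, then
\begin{equation}\label{eq:onset}
\lambda_k=\frac{a^2}6-\frac\tau a-\frac k{2d}+o\Bigl(a^2+\frac kd\Bigr).
\end{equation}
\item[(ii)] If $g\to g_*\in(1,\infty)$, then $\lambda_k\to\frac12\log\bigl(g_*^2\,\E\phi'(\sqrt{v_*}\xi)^2\bigr)>0$, where $v_*$ is the positive solution of $v=g_*^2\,\E\phi(\sqrt v\xi)^2$.
\item[(iii)] If $g\to\infty$, then
\begin{equation}\label{eq:large}
\lambda_k=\tfrac12\log g-k\rho+o(\log g+k\rho).
\end{equation}
\item[(iv)] If $k$ is fixed, $\rho\to\infty$ and $\rho=O(\log d)$, then
\begin{equation}\label{eq:fine}
\lambda_k=\log\sigma-k\rho+\tfrac52\log2+\tfrac12\psi(k/2)+o(1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The limit in (ii) is the classical mean field value \cite{MSS,Poole}. The terms involving $k$ in (i) and (iii) explain the two ends of the window. Near the onset the network is almost linear, and the $k$-th direction transverse to the state grows more slowly than the state by $k/(2d)$, as in \cite{Newman}. The nonlinear expansion $a^2/6$ must overcome this loss. At large gain, a $k$-dimensional perturbation must pass through at least $k$ neurons, and the $k$-th least saturated neuron costs about $k\rho$ on the logarithmic scale.
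\end{remark}

\section{Unstable Directions and Topological Entropy}\label{sec:entropy}
Let $N_+$ be the number of positive exponents and $H_+$ their sum. Let $h_s$ be the topological entropy of the sequence of layers on $[-1,1]^d$, defined by spanning orbits as in \cite{Li}. Appendix \ref{app:entropy} proves the following consequence of Theorem \ref{thm:values}.

\begin{theorem}\label{thm:entropy}
Let $\tau=0$ and $d\to\infty$. If $a\to0$ and $a\sqrt d\to+\infty$, then
\begin{equation}
N_+\sim\frac{da^2}3,\qquad H_+\sim\frac{da^4}{36}.
\end{equation}
If $g\to\infty$ and $g=o(d\log d)$, then
\begin{equation}
N_+\sim\frac{d\log g}{\sqrt{8\pi}\,g},\qquad H_+\sim\frac{d\log^2g}{8\sqrt{2\pi}\,g}.
\end{equation}
Whenever $\lin>0$, and in particular in both of these regimes, $h_s\ge H_+$ almost surely.
\end{theorem}

\begin{remark}
The quantity $H_+$ is the metric entropy of the stationary law. We do not claim that it equals $h_s$.
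\end{remark}

\section{Conclusions}\label{sec:conclusion}
We have located both ends of the chaotic window of deep Gaussian $\tanh$ networks, for all exponents of index $o(d)$. The results are asymptotic in the width, and they do not show that the sign changes only once inside each narrow transition zone. We have not treated the $1/d$ shift at a fixed positive bias predicted in \cite{Caesar}. The smallest width that admits chaos and the exact value of $h_s$ are also left open.

\appendices

\section{Reduction to Two Variables}\label{app:reduction}
For a state $x$, put $v=s^2=\sigma^2|x|^2+\tau\le g^2+\tau$. Given $x$, the next pre-activation is $sZ$, where $Z$ is standard Gaussian in $\R^d$. A superscript $+$ marks the next layer, and $\E$ averages over one layer given the past. Thus $S=\mathrm{diag}(\phi'(sZ))$ and
\begin{equation}\label{eq:v}
v^+=g^2vA+\tau,\qquad A=\frac1{dv}\sum_i\phi(sZ_i)^2.
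\end{equation}
Since $|\phi(sz)|\ge\min(1,s)|\phi(z)|$, we have
\begin{equation}\label{eq:neg}
vA\ge\min(1,v)A_1,\qquad A_1=\frac1d\sum_i\phi(Z_i)^2 .
\end{equation}
The moment $\E A_1^{-p}$ is finite for $p<d/2$, and it is nonincreasing in $d$ by Jensen's inequality.

We use the standard drift bound: if $0\le f<\infty$ and $\E f(x^+)\le\eta f(x)+C$ with $\eta<1$, then the mean of $f$ under any stationary law is at most $C/(1-\eta)$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:exist}]
Fix a unit vector $u$, and let $u_t=J_tu/|J_tu|$. Since $\|S_t\|\le1$, we have $|J_nu|\le\prod_{t\le n}|W_tu_{t-1}|$. The factors are independent copies of $|W_1e_1|$. The law of large numbers, applied to each vector of a basis, gives $\lambda_1\le\lin$.

Let $\lin>0$. Then $\E(\sigma^2|Z|^2)^{-p}<1$ for some $p\in(0,1/2)$. As $v\to0$ we have $g^2A\to\sigma^2|Z|^2$. By (\ref{eq:neg}) and dominated convergence, $\E(v^+)^{-p}\le\eta v^{-p}+C$ for some $\eta<1$. The Krylov--Bogolyubov argument therefore gives a stationary law for $v$ on $(0,g^2+\tau]$, under which $\log v$ is integrable. This yields a stationary law $\mu$ for $x$.

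Every transition law from a nonzero state is equivalent to Lebesgue measure on the cube. Hence so is $\mu$, and $\mu$ is unique and ergodic. The variables $\log\|(SW)^{\pm1}\|$ are integrable, so the multiplicative ergodic theorem \cite{Arnold} gives deterministic limits for $\mu$-almost every input. For any $x_0\ne0$, the state $x_1$ has a density and $S_1W_1$ is almost surely invertible. The limits for $x_0$ are therefore the same.
\end{IEEEproof}

From now on assume $\lin>0$ and $k<d$. For a matrix $V$, write $\vol V=\det(V^TV)^{1/2}$. Draw $x_0$ from $\mu$ and, independently, a uniformly distributed orthonormal $k$-frame $U_0$. Regard $\R^d$ as a subspace of $\R^{d+1}$, and attach to each state the unit vector $\tilde x=(\sigma x,\sqrt\tau)/s$. Let $c_t$ be the length of the projection of $\tilde x_t$ onto the column space of $J_tU_0$, and put $\bar c=\sqrt{1-c^2}$.

Choose an orthonormal basis $u_1,\dots,u_k$ of this column space with $u_1\cdot\tilde x=c$ and $u_j\perp\tilde x$ for $j\ge2$. By rotation invariance, the next weight matrix sends this basis to the columns of $\sigma X$, where
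\begin{equation}
X=[\,cZ+\bar cG_1,\;G_2,\dots,G_k\,]
\end{equation}
and $G=[G_1,\dots,G_k]$ is a standard Gaussian $d\times k$ matrix independent of $Z$. In particular, $(v_t,c_t)$ is a Markov chain.

Let $\av f$ denote the limit, along a fixed free ultrafilter, of the Ces\`aro means of the expectations of $f(v_t,c_t)$. This is a positive linear functional. On functions of $v$ it is the stationary mean, and $\av{\E f(v^+,c^+)}=\av f$ for bounded $f$.

\begin{lemma}\label{lem:rep}
Let $\Pi$ be the projection orthogonal to $\tilde x^+$. Let $I$ be a set of at least $k$ indices that depends only on $Z$, and let $S_I$ be $S$ with the entries outside $I$ set to zero. Then
\begin{align}
\Lambda_k&=\av{\E\log\vol(\sigma SX)},\label{eq:exact}\\
\Lambda_k&\ge\av{\E\log\vol(\sigma\Pi S_IG)}.\label{eq:lower}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $V_n$ consist of the top $k$ right singular vectors of $J_n$. The ratio $\vol(J_nU_0)/\prod_{j\le k}s_j(J_n)$ lies between $|\det(V_n^TU_0)|$ and $1$. The logarithm of this determinant is integrable, and its law does not depend on $n$. Hence the expectation of $n^{-1}\log\vol(J_nU_0)$ tends to $\Lambda_k$. One layer multiplies the volume by $\vol(\sigma SX)$, which proves (\ref{eq:exact}).

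The smaller quantity $\bar c_t\vol(J_tU_0)$ is the volume after projection orthogonally to $\tilde x_t$. Its logarithm is integrable at $t=0$, and one layer multiplies it by
\[
\vol\bigl(\sigma\Pi S[\,G_1+(c/\bar c)Z,\;G_2,\dots,G_k\,]\bigr).
\]
Given $Z$, this is a seminorm in each column of the bracket. Anderson's inequality \cite{Anderson} says that adding an independent vector to a centered Gaussian vector stochastically increases any seminorm of it. Applying this one column at a time, we remove the shift and the coordinates outside $I$. This proves (\ref{eq:lower}).
\end{IEEEproof}

Finally, since the exponents are nonincreasing, for $1\le l\le k\le d/2$ we have
\begin{equation}\label{eq:concave}
\frac{\Lambda_{k+l-1}-\Lambda_{k-1}}l\le\lambda_k\le\frac{\Lambda_k-\Lambda_{k-l}}l .
\end{equation}

\section{Proof of Theorem \ref{thm:values} (for Bounded Gain)}\label{app:bounded}
In this appendix $g$, and hence $v$, is bounded. Constants may depend on the bound. Put
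\[
m=\av v,\qquad \bar A(v)=\E A,\qquad P(v)=\E\phi'(s\xi)^2,\qquad\kappa=\log(P/\bar A).
\]
The function $\bar A$ is strictly decreasing. The Gaussian Poincar\'e inequality, which is strict for nonlinear functions, gives $\kappa(v)>0$ for $v>0$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\bar A=1-2v+\tfrac{17}3v^2+O(v^3),\qquad P=1-2v+7v^2+O(v^3),\qquad\kappa=\tfrac43v^2+O(v^3),
\end{equation}
\begin{equation}\label{eq:taylor2}
\E[\xi^2\phi'(s\xi)^2]=1-6v+O(v^2),\qquad s^{-1}\E[\xi\phi(s\xi)\phi'(s\xi)]=1-4v+O(v^2).
\end{equation}

\subsection{Expansions for One Layer}
Fix $k$, and put $B=X^TS^2X/d$ and $y=X^TS\phi(sZ)/(ds)$. Let $M$ collect $A,B,y,\partial_vA$ and $\partial_vB$. Then $M$ is an average of $d$ i.i.d.\ terms. These terms are smooth in $v$ down to $v=0$, and each of their moments is bounded uniformly in $(v,c)$. The mean $\E M$ ranges over a compact set on which $A>0$ and $B$ is positive definite.

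Let $\Psi$ be smooth near that set, with $\E\Psi(M)^2$ bounded by a power of $d$. The probability that $M$ leaves a fixed neighborhood of its mean decays faster than every power of $d$. Taylor's formula therefore gives, uniformly in $(v,c)$,
\begin{equation}\label{eq:delta}
\E\Psi(M)=\Psi(\E M)+\frac{H(v,c)}d+O(d^{-3/2}).
\end{equation}
Here $H$ is half the Hessian of $\Psi$ contracted with the covariance of one term. It is Lipschitz, because the moments involved are polynomials in $c$ with coefficients smooth in $v$.

Apply (\ref{eq:delta}) to $\partial_v\log A$ and $\partial_v\log\det B$, both of which are bounded in absolute value by $C\max_iZ_i^2$. Then integrate from $v=0$, where $dA$ is $\chi_d^2$ and $dB$ is a Wishart matrix. This gives
\begin{align}
\E\log(g^2A)&=2\lin+\log\bar A+O(v/d),\label{eq:logA}\\
\E\log\det(g^2B)&=2k\lin+\sum_{j=0}^{k-1}\bigl[\psi(\tfrac{d-j}2)-\psi(\tfrac d2)\bigr]+\log\det\E B+O(v/d).\label{eq:logB}
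\end{align}
The matrix $\E B$ is diagonal. All its diagonal entries equal $P$, except
\begin{equation}\label{eq:B11}
\E B_{11}=P+c^2\bigl(\E[\xi^2\phi'(s\xi)^2]-P\bigr)=P\bigl(1-4vc^2+O(v^2c^2)\bigr).
\end{equation}
Moreover $\E B_{11}\le P$, since $\phi'(s\xi)^2$ decreases in $|\xi|$.

Put $\Delta=-\av{\log(1-\tau/v)}$. By Jensen's inequality $\Delta\ge\tau/m$. Stationarity of $\log v$ in (\ref{eq:v}) gives $\av{\E\log(g^2A)}=-\Delta$. Hence
\begin{equation}\label{eq:balance}
2\lin+\Delta=-\av{\log\bar A}+O(m/d),
\end{equation}
and consequently
\begin{equation}\label{eq:Gamma}
\Gamma:=2\lin+\av{\log P}=\av\kappa-\Delta+O(m/d).
\end{equation}

\subsection{Bounds for All $k=o(d)$}
\begin{lemma}\label{lem:crude}
For $k=o(d)$, with $C$ independent of $k$,
\begin{equation}
-\bigl(\av{1/P}+o(1)\bigr)\frac{k(k+1)}{2d}-\frac{Ckm}d\;\le\;2\Lambda_k-k\Gamma\;\le\;-\av P\frac{(k-1)(k-2)}{2d}+\frac{Ckm}d .
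\end{equation}
\end{lemma}

\begin{IEEEproof}
By the case $k=1$ of (\ref{eq:logB}),
\[
\av{\E\log|\sigma SG_1|^2}=\Gamma+O(m/d),\qquad\av{\E\log|\sigma SX_1|^2}\le\Gamma+O(m/d),
\]
where $X_1$ is the first column of $X$. It remains to estimate the losses in Gram--Schmidt orthogonalization.

For the lower bound, use (\ref{eq:lower}) with all indices in $I$. The $j$-th Gram--Schmidt factor of $\Pi SG$ is at least $|(1-Q)SG_j|$, where $Q$ is a projection in $\R^d$ of rank at most $j$, determined by $Z$ and the earlier columns. Let $S_{(1)}\ge\dots\ge S_{(d)}$ be the entries of $S$, and let $\xi_i$ be independent standard Gaussians. By eigenvalue interlacing for $S^2-SQS$, the squared factor stochastically dominates
\[
Y_j=\sum_{i>j}S_{(i)}^2\xi_i^2 .
\]
On the other hand, $|SG_j|^2$ is stochastically at most $Y_j+\sum_{i\le j}\xi_i^2$. So the loss in the expected logarithm of the squared length is at most $j\,\E[1/Y_k]$.

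Since $k=o(d)$, we have $Y_k/d-P(v)\to0$ in $L^1$, uniformly in $v$. At least half of the indices satisfy $Z_i^2\le2|Z|^2/d$. For $k\le d/4$ it follows that $Y_k\ge e^{-C|Z|/\sqrt d}\chi^2_{\lfloor d/4\rfloor}$, with independent factors, so $d/Y_k$ is bounded in $L^2$. Thus $d\,\E[1/Y_k]=1/P+o(1)$ uniformly. Summing over $j\le k$ gives the lower bound.

For the upper bound, use (\ref{eq:exact}). Orthogonalize $SG_2,\dots,SG_k$ first, and bound the last factor by $|SX_1|$. Let $Q$ project onto the span of the first $j$ of these columns, and let $S\zeta$ be the next one. The change in the expected logarithm of its squared length is
\[
\E\log\Bigl(1-\frac{|QS\zeta|^2}{|S\zeta|^2}\Bigr)\le-\E\frac{|QS\zeta|^2}{|\zeta|^2}=-\frac1d\,\E\tr(QS^2).
\]
By the Sherman--Morrison formula, $Q_{ii}=S_{ii}^2w_i/(1+S_{ii}^2w_i)$, where $w_i\ge0$ is independent of $S_{ii}$. This increases with $S_{ii}^2$, so $\E\tr(QS^2)\ge P\,\E\tr Q=jP$. Summing over $0\le j\le k-2$ completes the proof.
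\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:values}(ii)]
Lemma \ref{lem:crude} and (\ref{eq:concave}) with $l=k$ give $2\lambda_k=\Gamma+O(k/d)$. The variance of $v^+$ given $v$ is $O(1/d)$. Therefore every weak limit of the stationary laws of $v$ is invariant under the increasing map $v\mapsto g_*^2v\bar A(v)$. Such a law is supported on the two fixed points $0$ and $v_*$.

By (\ref{eq:balance}), the mean of $\log(g_*^2\bar A)$ under the limit law is at most zero. This function is positive at $0$ and vanishes at $v_*$, so the limit law is the point mass at $v_*$. Hence $\Gamma\to\log(g_*^2P(v_*))=\kappa(v_*)>0$.
\end{IEEEproof}

\subsection{The State Near the Onset}
For the rest of this appendix, $a\to0$ and $\lin>0$. In particular $a>1/d$ by (\ref{eq:lin}). Stationarity of $v$ gives
\begin{equation}\label{eq:first}
g^2\av{v(1-\bar A)}=am+\tau .
\end{equation}
Since $1-\bar A\ge v/C$ on the range of $v$, it follows that
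\begin{equation}\label{eq:rough}
m^2\le\av{v^2}\le C(am+\tau),\qquad m\le C(a+\sqrt\tau).
\end{equation}

\begin{lemma}\label{lem:moments}
If $\tau=O(a^3)$, then
\begin{equation}\label{eq:moments}
\av{v^2}=(\tfrac12+o(1))am,\qquad\av{v^3}=O(a^2m).
\end{equation}
If also $ad\to\infty$, then $m\sim a/2$ and $\Gamma=a^2/3-2\tau/a+o(a^2)$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:balance}), $\tau/m\le\Delta\le Cm$. Hence $\tau\le Cm\sqrt\tau=o(am)$. Stationarity of $v^2$ gives
\[
\av{v^2}=g^4\av{v^2(\bar A^2+O(1/d))}+O(\tau m).
\]
Since $1-\bar A^2\ge v/C$ and $1/d<a$, we obtain $\av{v^3}\le C(a\av{v^2}+\tau m)=O(a^2m)$. Inserting (\ref{eq:taylor}) into (\ref{eq:first}) now proves (\ref{eq:moments}).

Let $ad\to\infty$, so that $2\lin\sim a$. The inequality $m^2\le\av{v^2}$ gives $m\le(\frac12+o(1))a$. The right side of (\ref{eq:balance}) is $(2+o(1))m$, which gives the reverse bound. Thus $m\sim a/2$ and $\av\kappa\sim a^2/3$.

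It remains to show that $\Delta\sim2\tau/a$ when $\tau>0$. The lower bound follows from $\Delta\ge\tau/m$. Put $L=\av{\E[1/(g^2vA)]}$, which is finite. Stationarity gives $\av{1/v}\le L$ and
\[
\Delta=\av{\E\log(1+\tau/(g^2vA))}\le\tau L .
\]
By (\ref{eq:neg}) and (\ref{eq:delta}), $\E[1/A]=1+2v+O(v^2+1/d)$. Hence $g^2L\le(1+C/d)L+2+o(1)$, and so $L\le(2+o(1))/a$. The formula for $\Gamma$ follows from (\ref{eq:Gamma}).
\end{IEEEproof}

\subsection{Alignment of the Tangent Vectors with the State}
For fixed $k$, the two bounds in Lemma \ref{lem:crude} differ at order $1/d$, which is the order that decides the onset. The missing term comes from the alignment $c$. We control it with a test function that vanishes where $v$ is small.

\begin{lemma}\label{lem:align}
Fix $k$ and let $\tau=O(a^3)$. Suppose that $\theta\to0$, $\theta d\to\infty$ and $\tau\le a\theta$. Then
\begin{equation}\label{eq:align}
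2\Lambda_k\le k\Gamma-\frac{k(k-1)}{2d}-\frac{(k-o(1))\,m}{d\,(a/2+\theta)}+o(am).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Splitting at $v=\sqrt a$ and using (\ref{eq:moments}), we have
\begin{equation}\label{eq:v2c2}
\av{v^2c^2}\le\sqrt a\,\av{vc^2}+\av{v^3}/\sqrt a=o(\av{vc^2})+o(am).
\end{equation}
Since $\psi'(x)>1/x$, the sum in (\ref{eq:logB}) is at most $-k(k-1)/(2d)$. Thus (\ref{eq:exact}), (\ref{eq:logB}), (\ref{eq:B11}) and (\ref{eq:v2c2}) give
\begin{equation}\label{eq:upperc}
2\Lambda_k\le k\Gamma-\frac{k(k-1)}{2d}-(4-o(1))\av{vc^2}+o(am)+O(m/d).
\end{equation}

We now bound $\av{vc^2}$ from below. Put $\omega=v/(v+\theta)$. The next alignment satisfies $(c^+)^2=g^2v\,y^TB^{-1}y/v^+$. Since $\tau+\theta\le g^2\theta$,
\[
\omega^+(c^+)^2=\frac{g^2v\,y^TB^{-1}y}{g^2vA+\tau+\theta}\ge\omega\Psi,\qquad
\Psi=\frac{y^TB^{-1}y}{1-\omega+\omega A}.
\]
We have $y^TB^{-1}y\le A$, so $0\le\Psi\le\max(1,A)$. Hence (\ref{eq:delta}) applies to $\Psi$, uniformly in $\omega\in[0,1]$ regarded as a free parameter.

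By (\ref{eq:taylor2}), $\E y=c(1-4v+O(v^2))e_1$. Together with $\E B_{11}\le P$ and (\ref{eq:taylor}), this gives
\[
\Psi(\E M)\ge c^2\bigl(1-(6-2\omega)v-Cv^2\bigr).
\]
At $v=c=0$ we have $\E y=0$ and $\E A=1$, and both $\E B$ and the covariance of one term of $y$ are the $k\times k$ identity. Thus $H(0,0)=k$. With $\eta=(\theta d)^{-1/2}\to0$, it follows that
\[
H(v,c)\ge k-C(v+c)\ge k-C(v+\eta+c^2/\eta).
\]
Note that $\omega(6-2\omega)\le4$ and $\omega c^2/(\eta d)\le\eta vc^2$. Combining these estimates,
\[
\E[\omega^+(c^+)^2]-\omega c^2\ge-(4+o(1))vc^2-Cv^2c^2+\frac{(k-o(1))\omega}d-\frac{Cv}d,
\]
uniformly in $(v,c)$. The left side has average zero. By (\ref{eq:v2c2}),
\[
(4+o(1))\av{vc^2}\ge\frac{(k-o(1))\av\omega}d-\frac{Cm}d-o(am).
\]
The Cauchy--Schwarz inequality and (\ref{eq:moments}) give
\[
\av\omega\ge\frac{m^2}{\av{v^2}+\theta m}=\frac{(1+o(1))m}{a/2+\theta}.
\]
Insert these bounds into (\ref{eq:upperc}). The terms $O(m/d)$ are absorbed because $a/2+\theta\to0$.
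\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:values}(i)]
By passing to subsequences, we may assume that $k$ is fixed or that $k\to\infty$.

If $k$ is fixed, take $\theta=a\max\{\sqrt a,(ad)^{-1/2}\}$. This is $o(a)$ and satisfies the hypotheses of Lemma \ref{lem:align}. Since $m\sim a/2$, that lemma matches the lower bound of Lemma \ref{lem:crude}:
\[
2\Lambda_k=k\Gamma-\frac{k(k+1)}{2d}+o(a^2+1/d).
\]
Subtracting the same formula for $k-1$ gives $2\lambda_k=\Gamma-k/d+o(a^2+1/d)$.

If $k\to\infty$, note that $m\to0$, so $\av P\to1$ and $\av{1/P}\to1$. Lemma \ref{lem:crude} gives $2\Lambda_j=j\Gamma-j^2/(2d)+o(k^2/d)$ uniformly for $j\le2k$. Apply (\ref{eq:concave}) with $l=\lceil\delta k\rceil$, and let $\delta\to0$ after $d\to\infty$. This gives $2\lambda_k=\Gamma-(1+o(1))k/d$.

In both cases (\ref{eq:onset}) follows from Lemma \ref{lem:moments}.
\end{IEEEproof}

The next lemma covers the parameters near $g=1$ that part (i) leaves out.

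\begin{lemma}\label{lem:gap}
Let $a\to0$ and $\lin>0$. If $\tau/a^3\to\infty$, or if $\tau=O(a^3)$ and $a=O(1/d)$, then $\lambda_1<0$ for large $d$.
\end{lemma}

\begin{IEEEproof}
In the first case, Lemma \ref{lem:crude}, (\ref{eq:Gamma}), (\ref{eq:rough}) and $1/d<a$ give
\[
2m\lambda_1\le C(am^2+\tau m)-\tau\le C(a^3+a\tau+\tau m)-\tau<0 .
\]
In the second case, $\Gamma\le Cm/d$ by (\ref{eq:Gamma}) and (\ref{eq:moments}). Lemma \ref{lem:align} with $k=1$ and $\theta=d^{-3/4}$ then gives
\[
2\lambda_1\le m\bigl(C/d-(1-o(1))d^{-1/4}\bigr)<0 .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:values} (for Large Gain)}\label{app:large}
Here $g\to\infty$. Let $z_1\le\dots\le z_d$ be the ordered values of $|Z_i|$, so that $S_{(i)}=\phi'(sz_i)$. For $h\ge0$,
\begin{equation}\label{eq:sech}
\log\phi'(h)=\log4-2h-2\log(1+e^{-2h}),\qquad e^{-2h}\le\phi'(h)\le4e^{-2h}.
\end{equation}
The density of $|\xi|$ is at most $\sqrt{2/\pi}$, and its hazard rate at $z$ lies between $\sqrt{2/\pi}$ and $1+z$. Comparison with uniform and exponential order statistics gives
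\[
\sqrt{\frac\pi2}\,\frac i{d+1}\le\E z_i\le\sqrt{\frac\pi2}\,\frac i{d+1-i}.
\]
Hence, for $i\le d/2$,
\begin{equation}\label{eq:order}
2g\,\E z_i=i\rho\,(1+O(i/d)).
\end{equation}

We first show that $s$ is usually close to $g$. Put $q=|x|^2/d$, so that $s^2\ge g^2q$. We have $\E(1-q^+)^2\le\E\phi'(s\xi)\le\min(1,C/s)$. The Cauchy--Schwarz inequality and (\ref{eq:neg}) give
\[
\E\frac1{q^+}-1\le C\min(1,s^{-1/2})\max(1,s^{-2})\le\frac{Cg^{-1/2}}q .
\]
By the drift bound, the stationary mean of $1/q-1$ is $O(g^{-1/2})$. Call a state \emph{good} if $q\ge1-g^{-1/4}$. Good states have $s=g(1+O(g^{-1/4}))$, and the other states have stationary probability $O(g^{-1/4})$. For every state, $s\le g+1$, and Hadamard's and Jensen's inequalities give
\begin{equation}\label{eq:trivial}
\E\log\vol(\sigma SX)\le k\log g .
\end{equation}

\begin{lemma}\label{lem:large}
If $g\to\infty$ and $k=o(d)$, then
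\begin{equation}\label{eq:sumlarge}
\Lambda_k=\frac k2\bigl(\log g+\log^+(k\rho)\bigr)-(1+o(1))\rho\,\frac{k(k+1)}2+O(k).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $r=\max(k,\lceil1/\rho\rceil)=o(d)$. Then $\log(\sigma^2r)=\log g+\log^+(k\rho)+O(1)$.

\emph{Lower bound.} In (\ref{eq:lower}), let $I$ index the $r$ smallest values of $|Z_i|$. The corresponding coordinates of $x^+$ are the smallest in absolute value, so the restriction of $\tilde x^+$ to $I$ has squared norm at most $r/d$. Writing $G_I$ for the rows of $G$ in $I$, we get
\begin{equation}\label{eq:top}
\vol(\Pi S_IG)\ge\sqrt{1-r/d}\;\vol(G_I)\prod_{i=r-k+1}^rS_{(i)} .
\end{equation}
Furthermore,
\[
\E\log\vol(G_I)^2=\sum_{j=r-k+1}^r\E\log\chi_j^2\ge k\log r-Ck .
\]
If $k\rho\ge1$, then $r=k$. By (\ref{eq:sech}) and (\ref{eq:order}), the expected logarithm of the product in (\ref{eq:top}) is then at least $-(1+o(1))\rho k(k+1)/2$. If $k\rho<1$, then $r\rho\le2$, and it is at least $-Ck$. This proves the lower bound.

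\emph{Upper bound.} Consider a good state, and put $\beta=4s-1$ and $T_i=e^{-\beta z_i}$. Given all the $|Z_i|$, the entries of $X$ are independent and centered. Those in row $i$ have variance at most $1+Z_i^2\le e^{|Z_i|}$. The Cauchy--Binet formula and (\ref{eq:sech}) give
\begin{equation}\label{eq:CB}
\E\bigl[\vol(SX)^2\,\big|\,(|Z_i|)_i\bigr]\le16^kk!\,\mathsf e_k(T),
\end{equation}
where $\mathsf e_k$ is the elementary symmetric polynomial of degree $k$.

If $k\rho<1$, we use $k!\,\E\mathsf e_k(T)\le(d\,\E e^{-\beta|\xi|})^k\le(C/\rho)^k$.

If $k\rho\ge1$, put $R=\sum_{i>k}T_i/T_k$. Grouping subsets by the number $j$ of their indices that exceed $k$ gives
\begin{equation}\label{eq:ek}
\frac{\mathsf e_k(T)}{T_1\cdots T_k}\le\sum_{j=0}^k\binom kj\frac{R^j}{j!}\le\min\{2^ke^R,(1+R)^k\}.
\end{equation}
Given $z_k$, the larger values form an i.i.d.\ sample whose density is at most $1+z_k$. Hence
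\begin{equation}\label{eq:R}
\E R\le d(1+\E z_k)/\beta\le C/\rho\le Ck .
\end{equation}
Together with (\ref{eq:order}), this gives $\E\log\mathsf e_k(T)\le-(1+o(1))\rho k(k+1)+Ck$.

In both cases, Jensen's inequality bounds $\E\log\vol(\sigma SX)$ by the right side of (\ref{eq:sumlarge}), uniformly over good states and over $c$. For the other states we use (\ref{eq:trivial}). They change the average in (\ref{eq:exact}) by at most $Cg^{-1/4}(k\log g+k^2\rho)$, which is absorbed by the error terms.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:values}(iii)]
Since $g\to\infty$, we have $1+\log^+(2k\rho)=o(\log g+k\rho)$. Lemma \ref{lem:large} therefore gives, uniformly for $0\le j\le2k$,
\[
\Lambda_j=\frac j2\log g-\rho\,\frac{j(j+1)}2+o\bigl(k(\log g+k\rho)\bigr).
\]
Fix $\delta\in(0,1)$ and use (\ref{eq:concave}) with $l=\lceil\delta k\rceil$. Since $l-1\le\delta k$,
\[
\bigl|\lambda_k-\tfrac12\log g+k\rho\bigr|\le\delta k\rho+o(\log g+k\rho).
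\]
Letting $\delta\to0$ proves (\ref{eq:large}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:values}(iv)]
Now $r=k$, and $gz_1\to\infty$ in probability. Also $\rho g^{-1/4}\to0$. By (\ref{eq:sech}) and (\ref{eq:order}), whenever $s=g(1+O(g^{-1/4}))$ we have
\[
\E\log S_{(i)}=\log4-i\rho+o(1),\qquad i\le k .
\]
Put $D_1=\det G_I$. Its absolute value has the law of a product of independent variables $\chi_1,\dots,\chi_k$. We claim that
\begin{equation}\label{eq:claim}
\Lambda_k=k\log(4\sigma)-\rho\,\frac{k(k+1)}2+\E\log|D_1|+o(1).
\end{equation}
The lower bound follows from (\ref{eq:lower}), (\ref{eq:top}) and $s\le g+1$.

For the upper bound, consider a good state. The minor of $X$ on the rows in $I$ equals $cD_0+\bar cD_1$, where $D_0$ is obtained from $D_1$ by replacing the first column with $Z_I$. Its square is at most $D_0^2+D_1^2$. The Cauchy--Binet formula thus gives
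\[
\vol(SX)^2\le(D_1^2+\Theta)\prod_{i\le k}S_{(i)}^2,
\]
where $\Theta$ is $D_0^2$ plus the contribution of all other row sets divided by $\prod_{i\le k}S_{(i)}^2$. This product is at least $e^{-kz_k}T_1\cdots T_k$. Estimating each minor as in (\ref{eq:CB}) and using (\ref{eq:ek}), we obtain
\[
\E\bigl[\Theta\,\big|\,(|Z_i|)_i\bigr]\le Cz_k^2+Ce^{kz_k}\bigl((1+R)^k-1\bigr).
\]
Put $p=1/(4k)$. We have $\E z_k\to0$, and $\E R\le C/\rho\to0$ by (\ref{eq:R}), while $\E e^{z_k/2}$ is bounded. Jensen's and the Cauchy--Schwarz inequalities give
\[
\E\Theta^p\le C\,\E z_k^{2p}+C\,\E\bigl[e^{z_k/4}(R^p+R^{1/4})\bigr]\to0 .
\]
Since $2p<1$, the moment $\E|D_1|^{-2p}$ is finite. Using $\log(1+u)\le Cu^{p/2}$, we conclude that
\[
\E\log(1+\Theta/D_1^2)\le C\bigl(\E\Theta^p\;\E|D_1|^{-2p}\bigr)^{1/2}\to0,
\]
uniformly over good states and over $c$. By (\ref{eq:trivial}), the other states contribute an error $O(g^{-1/4}\log g)=o(1)$. This proves (\ref{eq:claim}).

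Subtracting (\ref{eq:claim}) for $k-1$, and using $\E\log\chi_k=\frac12(\log2+\psi(k/2))$, gives (\ref{eq:fine}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:window}}\label{app:window}
\begin{IEEEproof}
Suppose that (a) or (b) fails along a sequence $\sigma(d)$. We pass to subsequences freely. Note that $a_k\to0$, $a_k\ge\sqrt{3/d}$ and $g_k\to\infty$. The hypothesis of (a) implies $\lin>0$ for large $d$, and Lemma \ref{lem:exist} proves (b) when $\lin\le0$. We may therefore assume that $\lin>0$ and that $g$ converges in $[1,\infty]$.

\emph{Case $g\to g_*\in(1,\infty)$.} Only the hypothesis of (a) can hold, and its conclusion follows from Theorem \ref{thm:values}(ii).

\emph{Case $g\to\infty$.} The ratio of $k\rho$ to $\frac12\log g$ equals $\sqrt{8\pi}\,(k/d)\,g/\log g$. It increases with $g$ for $g>e$, and it tends to $1\mp\epsilon$ at $g=(1\mp\epsilon)g_k$. Theorem \ref{thm:values}(iii) gives the asserted signs.

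\emph{Case $g\to1$.} The function
\[
F(a)=\frac{3k}{da^2}+\frac{6\tau}{a^3}
\]
satisfies $F(a_k)=1$, and the main term of (\ref{eq:onset}) is $\frac{a^2}6(1-F(a))$.

If $a\ge(1+\epsilon)a_k$, then $F(a)\le(1+\epsilon)^{-2}$. Theorem \ref{thm:values}(i) applies with error $o(a^2)$, and gives $\lambda_k>0$.

If $a\le(1-\epsilon)a_k$, then along a subsequence either Lemma \ref{lem:gap} or Theorem \ref{thm:values}(i) applies. The former gives $\lambda_k\le\lambda_1<0$. In the latter case, $F(a)\ge(1-\epsilon)^{-2}$ and the error is $o(a^2F(a))$, so again $\lambda_k<0$.

Each case contradicts the assumed failure, which proves (a) and (b).

Finally, let $k$ be fixed. By what we have just proved, a sequence violating the refined statement must satisfy $g/g_k\to1$. Then $\rho\sim(\log d)/(2k)$. Substituting $\sigma=\rho\sqrt{d/(2\pi)}$ into (\ref{eq:fine}) gives
\[
\lambda_k=k\sqrt{2\pi}\;\frac{\hat g_k-g}d+o(1),
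\]
which has the asserted sign when $|g-\hat g_k|\ge\epsilon d$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}
\begin{IEEEproof}
In the first regime put $K=da^2/3$ and $\ell=a^2/6$. In the second put $K=(\log g)/(2\rho)$ and $\ell=\frac12\log g$. In both, $K\to\infty$ and $K=o(d)$. Parts (i) and (iii) of Theorem \ref{thm:values} give $\lambda_k=\ell(1-k/K+o(1))$ uniformly for $k\le2K$. Hence $N_+\sim K$ and $H_+\sim K\ell/2$, which are the stated formulas.

For the entropy bound we use two known results. The first is the entropy formula of \cite{LY}; see also \cite{LiuQian}. It concerns i.i.d.\ diffeomorphisms of a compact manifold for which the logarithms of the $C^2$ norms of the maps and of their inverses are integrable. It states that the entropy of an ergodic, absolutely continuous stationary law equals the sum of its positive exponents. The second is that, for i.i.d.\ continuous maps of a compact metric space, the entropy of a stationary law is at most the topological entropy \cite{Kifer}.

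Each layer maps the cube into itself, and the entropy and exponents of $\mu$ depend only on these restrictions. It therefore suffices to extend each layer from the cube to a diffeomorphism of the $d$-sphere with the required integrability.

Identify $\R^d$ with an open hemisphere by central projection. The map $x\mapsto Wx+b$ extends to the sphere as $u\mapsto Lu/|Lu|$, where $L=\left(\begin{smallmatrix}W&b\\0&1\end{smallmatrix}\right)$. Let $R_0=1+\max_{x\in[-1,1]^d}\|Wx+b\|_\infty$. Choose an increasing diffeomorphism $f$ of $\R$ that equals $\tanh$ on $[-R_0,R_0]$ and the identity outside $[-2R_0,2R_0]$, with $f'$, $1/f'$ and $|f''|$ at most $e^{CR_0}$.

For $i=1,\dots,d$ in turn, replace the coordinate $x_i$ by $(1-w)x_i+wf(x_i)$. Here $w\in[0,1]$ is a smooth cutoff function of the other coordinates, equal to $1$ on $[-R_0,R_0]^{d-1}$ and to $0$ outside $[-2R_0,2R_0]^{d-1}$. Each step is a compactly supported diffeomorphism, and their composition equals $\phi$ on $[-R_0,R_0]^d$.

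The resulting extension of the layer and its inverse have $C^2$ norms at most $(2+\|L\|+\|L^{-1}\|)^Ce^{CR_0}$, with $C$ depending only on $d$. The logarithm of this bound is integrable. Hence the entropy of $\mu$ equals $H_+$, and $h_s\ge H_+$.
\end{IEEEproof}

\end{document}
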